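# What One Training Set Reveals about a Learner: Error but Not Instability

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks which properties of a learning algorithm can be measured from the set it was trained on. There are $n$ fixed examples, whose boolean labels are flipped independently at a known rate. The learner is fully known, and each prediction uses a neighborhood of at most $k$ examples. Let $e_i$ be the probability that the $i$-th prediction is wrong. Cross-validation error, instability, bias and variance are all averages of $\varphi(e_i)$, for different functions $\varphi$.

When $k$ exceeds a fixed power of $\log n$ and $k/n\to0$, the minimax error in estimating such an average, for continuous $\varphi$ and the worst learner, converges to the uniform distance from $\varphi$ to the affine functions. Thus the mean error can be measured, and nothing else about the distribution of the $e_i$ can. For instability, no estimator improves on a constant guess, even for monotone learners. Two positive results mark the limits of this phenomenon. Instability can always be estimated when $k=o(\log^3 n)$. Every continuous $\varphi$ can be handled, for all $k=o(n)$, if the estimator has slightly cleaner labels than the learner.

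## 1 Introduction

The subject of this paper is the assessment of a learning algorithm from a single training set. A learner may be wrong on the same examples every time the data are collected, or its mistakes may move around with the noise. The two situations can give the same error rate, but they call for different remedies. One would like the data to say which situation holds.

Turney (1994a) gave this question a precise form. The examples are fixed, and their labels are measured with independent noise. The *instability* of a learner is the expected fraction of its predictions that change when the labels are measured again. Turney bounded cross-validation error by training error plus instability, and proposed to estimate both terms from the training set. He outlined an estimate of instability for votes among three or five neighbors. Larger neighborhoods and more elaborate learners were left open, with the suggestion that Monte Carlo methods could handle them.

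The setting looks favorable. The learner and the noise rate are known, and every function of the true labels has an unbiased estimator. If the learner works locally, then the training set contains many independent regions over which to average. The main result here is that the program nevertheless fails for general learners, even when the regions have polylogarithmic size.

Section 2 defines the *error profile* of a learner and recalls that its mean is easy to estimate.

Section 3 proves the main results. Theorem 2 constructs a monotone rule on $k$ labels and two distributions of true labels. Under the first, the rule nearly always repeats its answer on fresh data. Under the second, it behaves like a fair coin. Telling the two apart takes $\exp(k^{\Omega(1)})$ independent regions. Theorem 3 deduces the exact limiting minimax error for the average of any continuous function of the profile.

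Section 4 shows that both hypotheses behind this result matter. The neighborhoods must be at least polylogarithmic, and the estimator's labels must be no cleaner than the learner's.

Section 5 applies the results to instability, bias and voting. Section 6 discusses earlier work, and Section 7 describes what remains open.

## 2 The Error Profile

### 2.1 Local Learners

The *target* is an unknown vector $f\in\{0,1\}^n$ of true labels. The training labels are

$$y=f\oplus z, \tag{1}$$

where the $z_i$ are independent and equal 1 with probability $p$. We call $y$ a *noisy copy* of $f$. The rate $p\in(0,1/2)$ is fixed and known, and all constants may depend on it. Logarithms are natural.

Since the attributes of the examples are fixed, a learner is a map $m:\{0,1\}^n\to\{0,1\}^n$ from training labels to predictions. It is *$k$-local* if there are neighborhoods $N_i\ni i$ such that $m_i$ depends only on the labels in $N_i$, each $N_i$ has at most $k$ members, and each example lies in at most $k$ of the $N_i$. It is *monotone* if changing a label from 0 to 1 never changes a prediction from 1 to 0.

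The *error profile* is the list of numbers

$$e_i=\Pr(m_i(y)\ne f_i),\qquad i=1,\dots,n. \tag{2}$$

For a bounded function $\varphi$ on $[0,1]$, put

$$\Phi=\frac1n\sum_{i=1}^n\varphi(e_i). \tag{3}$$

Several standard quantities have this form:

| Quantity | $\varphi(e)$ |
|---|---|
| Cross-validation error, against a fresh noisy copy | $p+(1-2p)e$ |
| Instability | $2e(1-e)$ |
| Squared bias and variance (Kohavi & Wolpert, 1996) | $e^2$ and $e(1-e)$ |
| Fraction of examples that are usually misclassified (the bias of Domingos, 2000) | $\mathbf 1\{e>1/2\}$ |

We study the minimax error

$$R_\varphi(n,k)=\max_{m\ k\text{-local}}\ \inf_{\hat\Phi}\ \max_f\ E\,|\hat\Phi(y)-\Phi|. \tag{4}$$

The estimator $\hat\Phi$ is chosen after the learner. It may be randomized, and it has unlimited computing power.

For a function $h$ of the labels, let $Ph(f)=E\,h(f\oplus z)$. A *prior* $\pi$ is a distribution of true labels, and $P\pi$ is the resulting law of a noisy copy. This notation extends linearly to signed measures. We write $P_q$ when the noise rate is $q$. The norm $\|\cdot\|$ is the $\ell_1$ norm, and all distances between laws are measured in it.

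### 2.2 Estimating the Mean

Locality allows us to average over examples.

**Lemma 1:** If $g_i$ depends only on the labels in $N_i$ and $|g_i|\le B$, then $\frac1n\sum_i g_i(y)$ has standard deviation at most $B\sqrt{k/n}$.

*Proof:* Fix $f$. For a set $T$ of examples, let $\chi_T$ be the product of the standardized labels in $T$. These functions form an orthonormal basis. A nonempty $T$ is contained in at most $k$ neighborhoods. By the Cauchy–Schwarz inequality,

$$\operatorname{var}\Big(\sum_i g_i\Big)=\sum_{T\ne\emptyset}\Big(\sum_i\hat g_i(T)\Big)^2\le k\sum_i\operatorname{var}(g_i)\le knB^2. \qquad\square$$

Define

$$\Delta(\varphi)=\min_{\alpha,\beta}\ \sup_{0\le e\le1}|\varphi(e)-\alpha-\beta e|. \tag{5}$$

The following baseline uses the standard unbiased loss estimate from discrete denoising (Weissman *et al.*, 2005; Ordentlich, 2020).

**Theorem 1:** For every fixed bounded $\varphi$,

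$$R_\varphi(n,k)\le\Delta(\varphi)+O\big(\sqrt{k/n}\big), \tag{6}$$

$$R_\varphi(n,k)\le \sup|\varphi|\cdot(1-2p)^{-k}\sqrt{k/n}. \tag{7}$$

*Proof:* For bits $b$ and $y_j$, let $u(b,y_j)=(\mathbf 1\{y_j=b\}-p)/(1-2p)$. Then $E\,u(b,y_j)=\mathbf 1\{f_j=b\}$ and $\sum_b|u(b,y_j)|=1/(1-2p)$.

Let $r_i(b)$ be the probability that $m_i\ne b$ when $y_i$ is replaced by a fresh noisy copy of $b$ and the other labels are held fixed. It does not depend on $y_i$, and $E\,r_i(f_i)=e_i$. Hence

$$\hat e_i=\sum_b u(b,y_i)\,r_i(b) \tag{8}$$

is unbiased for $e_i$, depends only on the labels in $N_i$, and is bounded by $1/(1-2p)$. Average $\alpha+\beta\hat e_i$, with the best $\alpha$ and $\beta$ in (5). Lemma 1 gives (6).

For (7), note that $\varphi(e_i)$ is a known function $F_i$ of the true labels in $N_i$. Apply Lemma 1 to the unbiased estimates $\sum_{b\in\{0,1\}^{N_i}}F_i(b)\prod_{j\in N_i}u(b_j,y_j)$. $\square$

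The estimator behind (6) ignores everything in the profile except its mean. Section 3 shows that this is asymptotically optimal.

## 3 Large Neighborhoods

A *rule* is a boolean function of a set of labels. Given a rule $h$ and a prior $\pi$, draw $f$ from $\pi$ and take two independent noisy copies $y$ and $y'$ of it. We call the law of $(h(y),h(y'))$ the *pair law* of $(h,\pi)$.

Let $J_1$ be the law of two equal fair bits, let $J_0$ be the law of two independent fair bits, and put $J_x=xJ_1+(1-x)J_0$. We seek one rule and two priors whose pair laws are near $J_1$ and $J_0$, although a single noisy copy has almost the same law under both.

### 3.1 Hiding a Path

A *path* $\tau$ in a rectangular array $y$ selects one entry from each row. We write $y_\tau$ for the selected entries. The first lemma says that a pattern planted on one of sufficiently many paths cannot be seen. It will be used twice.

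**Lemma 2:** Let $y$ be an array with $w$ rows and $Q\ge3w$ columns, whose entries are independent with law $\nu$. Let $\lambda$ be a function of $w$ entries, with $0\le\lambda\le K$ and with mean $\kappa\le1$ under $\nu^{\otimes w}$. Suppose that, for every set $T$ of coordinates, the conditional mean $\lambda_T$ of $\lambda$ given those coordinates is at most $3^{|T|}$. Then for every $M\ge 1$ there are paths $\tau_1,\dots,\tau_M$ such that

$$\Lambda=\frac1M\sum_{l=1}^M\lambda(y_{\tau_l})\qquad\text{satisfies}\qquad E(\Lambda-\kappa)^2\le\frac KM+\frac{6w}Q. \tag{9}$$

*Proof:* For any paths, $E\Lambda=\kappa$. Choose the paths independently and uniformly. The diagonal terms contribute at most $K/M$ to $E\Lambda^2$.

If two paths meet exactly in the rows $T$, then the product of their terms has mean $E\lambda_T^2$. This equals $\kappa^2$ when $T$ is empty, and it is at most $3^{|T|}$ otherwise. A given $T$ occurs with probability at most $Q^{-|T|}$. The nonempty sets therefore contribute at most $(1+3/Q)^w-1\le6w/Q$.

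Thus (9) holds on average over the paths, and so it holds for some choice of them. $\square$

### 3.2 A Hidden Coin

We first build a block of labels that the noise switches on or off at random. When it is off, it looks like a block that is almost always off.

**Lemma 3:** Let $w$ be large, and put $\gamma=w^{-1/2}\log w$. There are a monotone rule $a$ on $w^3$ labels and priors $A$ and $B$ such that:

1. Under $PA$, the probability that $a=1$ is at most $1/w$.
2. The pair law of $(a,B)$ is within $O(\gamma)$ of $J_0$.
3. The law $PB$, conditioned on $a=0$, is within $O(\gamma)$ of $PA$.

*Proof:* Arrange the labels in $w$ rows and $w^2$ columns. Let $A$ make all true labels independent and fair. Under $PA$ the entries are independent, with the uniform law $\nu$. A noisy copy of the label 1 has density $r$ with respect to $\nu$, where $r(1)=2(1-p)$ and $r(0)=2p$.

Give a path the score $V=\sum_j\log r(y_j)$, summed over its entries. Let $\theta$ be the mean score when all true labels on the path are 1. It is $w$ times a positive relative entropy. Set

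$$M=\lfloor e^\theta/w\rfloor,\qquad \lambda=e^V\,\mathbf 1\{V<\theta-2\log w\}. \tag{10}$$

We may take $K=e^\theta/w^2$. Since $\lambda\le\prod_j r(y_j)$ and $r\le2$, we have $\lambda_T\le2^{|T|}$. Lemma 2 supplies paths with $E(\Lambda-\kappa)^2\le8/w$.

Let $a=1$ when at least one of these paths has score at least $\theta$. This rule is monotone. Under $PA$ we have $Ee^V=1$, so $a=1$ with probability at most $Me^{-\theta}\le1/w$. This proves part 1.

To draw from $B$, draw from $A$, choose one of the $M$ paths uniformly, and set its true labels to 1. Call a noisy copy *high* if the chosen path scores at least $\theta$, *low* if it scores below $\theta-2\log w$, and *intermediate* otherwise.

The score is a sum of $w$ independent, identically distributed terms with positive variance and finite third moment. By the Berry–Esseen theorem, its standardized distribution function is within $O(w^{-1/2})$ of the normal one. Hence the high and low cases each have probability $1/2+O(\gamma)$, and the intermediate case has probability $O(\gamma)$.

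The low part of $PB$ has density $\Lambda$ with respect to $PA$, and it has mass $\kappa$. It is therefore within $O(\gamma)$ of $\frac12PA$. By part 1, it gives mass $O(\gamma)$ to $\{a=1\}$. In the high case, $a=1$ always. So the restriction of $PB$ to $\{a=0\}$ is within $O(\gamma)$ of $\frac12PA$. Normalizing gives part 3.

We have also shown that $a$ equals the indicator of the high case, except with probability $O(\gamma)$. That indicator depends only on the noise along the chosen path, and its law is the same for every path. Its values in two noisy copies are thus independent. This gives part 2. $\square$

The rule $a$ does not yet hide its instability, since a block that is on evidently came from $B$. The remedy is to put the one block that matters among many others that appear to matter just as much.

**Lemma 4:** For every $\delta\in(0,1)$, there are a monotone rule $g$ on $O(\delta^{-35})$ labels and priors $S$ and $U$ such that:

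1. The pair law of $(g,S)$ is within $\delta$ of $J_1$.
2. The pair law of $(g,U)$ is within $\delta$ of $J_0$.
3. $\|PS-PU\|\le\delta$.

*Proof:* It suffices to treat small $\delta$ and to obtain errors $O(\delta)$, since $\delta$ can then be rescaled. Put

$$v=\lceil\delta^{-3}\rceil,\qquad Q=\lceil\delta^{-5}\rceil,\qquad w=\lceil\delta^{-9}\rceil. \tag{11}$$

Form an array with $v$ rows and $Q$ columns, whose entries are disjoint blocks from Lemma 3. It has $vQw^3=O(\delta^{-35})$ labels, and $v\gamma=O(\delta)$.

Say that a block is *on* if $a=1$ and *off* otherwise. Let $\nu=PB$, and let $q=1/2+O(\gamma)$ be the probability under $\nu$ that a block is off. For a list of $v$ blocks, define

$$\lambda=\frac{\mathbf 1\{\text{exactly one block is on}\}}{v\,q^{v-1}(1-q)}, \tag{12}$$

and put $M=\lfloor\delta q^{-v}\rfloor$.

The function $\lambda$ is an average of $v$ product densities, one for each position of the block that is on. Every factor is at most 3, so $\lambda_T\le3^{|T|}$. Also $\kappa=1$, $K/M=O(1/(\delta v))=O(\delta^2)$, and $v/Q=O(\delta^2)$. Lemma 2 supplies $M$ paths with

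$$E|\Lambda-1|=O(\delta). \tag{13}$$

Let $g=1$ when each of these paths contains a block that is on. This rule is monotone.

Define three priors. In each, the blocks are drawn independently once the stated choices have been made.

- $G_1$: Draw every block from $B$.
- $G_0$: Choose one of the $M$ paths uniformly. Draw its blocks from $A$ and all others from $B$.
- $U$: Choose one of the $M$ paths and one *free* block on it, uniformly. Draw the other $v-1$ blocks of that path from $A$. Draw all remaining blocks, including the free one, from $B$.

Let $S=(G_0+G_1)/2$.

Under $G_1$, the probability that $g=0$ is at most $Mq^v\le\delta$. Under $G_0$, the probability that $g=1$ is at most $v/w=O(\delta)$. This proves part 1.

Now idealize a single noisy copy under $G_0$ or $U$. Whenever a noisy block should have law $PA$, give it instead the law $\nu$ conditioned on being off. By Lemma 3, this changes the joint law of the random choices and the noisy labels by $O(v\gamma)=O(\delta)$.

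Under the idealized $U$, the free block is off with probability $q$, independently of the random choices. Given that it is off, the array has exactly the idealized law for $G_0$, and $g=0$. Given that it is on, the array has density $\Lambda$ with respect to $PG_1$. By (13), its law is then within $O(\delta)$ of $PG_1$, and so $g=1$ except with probability $O(\delta)$.

It follows that $PU$ is within $O(\delta)$ of $qPG_0+(1-q)PG_1$, which proves part 3. It also follows that, under $U$, the value of $g$ equals the value of $a$ on the free block, except with probability $O(\delta)$. Apply this to each of two noisy copies. Part 2 then follows from part 2 of Lemma 3. $\square$

### 3.3 Amplification

In Lemma 4, the distance between the two laws is only polynomially small in the size of the rule. Averaging over many regions could expose the difference. We now make the distance exponentially small, while keeping the two pair laws apart.

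**Theorem 2:** For every $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$ with the following property. For every integer $d\ge1$, there are a monotone rule $h$ on at most $C_\varepsilon d^{288}$ labels and priors $\pi_S$ and $\pi_U$ such that:

1. The pair law of $(h,\pi_S)$ is within $\varepsilon$ of $J_1$.
2. The pair law of $(h,\pi_U)$ is within $\varepsilon$ of $J_0$.
3. $\|P\pi_S-P\pi_U\|\le e^{-d}$.

*Proof:* Let $b=\lceil15/\varepsilon\rceil$ and $u_0=1/(bd^2)$. Let $\ell$ be the least integer with $(4/3)^\ell\ge b^2d^2$, and put $t=3^\ell$. Since $3<(4/3)^4$, we have $t\le3(bd)^8$.

Apply Lemma 4 with $\delta=1/(bt)$. Put $t$ copies of $g$, on disjoint sets of labels, at the leaves of a complete ternary tree. Let each internal node take the majority of its children, and let $h$ be the value at the root. This rule is monotone. It uses $O(t(bt)^{35})\le C_\varepsilon d^{288}$ labels.

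For $0\le u\le1$, define the prior

$$\sigma_u=\big((1-u)S+uU\big)^{\otimes t}. \tag{14}$$

We show that its pair law changes abruptly near $u=0$, whereas $P\sigma_u$ is very nearly a polynomial of degree $d$ in $u$.

Under $\sigma_u$, the pairs at the leaves are independent, and each has a law within $\delta$ of $J_{1-u}$. Replacing these laws by $J_{1-u}$ changes the law at the root by at most $t\delta=1/b$.

The majority of three signs is $(s_1+s_2+s_3-s_1s_2s_3)/2$. It therefore turns three independent pairs with law $J_x$ into a pair with law $J_{x'}$, where $x'=(3x+x^3)/4$. For $0\le x<1$,

$$\frac{x'}{1-x'}=\frac{x}{1-x}\cdot\frac{3+x^2}{4+x+x^2}\le\frac34\cdot\frac x{1-x}. \tag{15}$$

If $u\ge u_0$, the ratio $x/(1-x)$ is at most $bd^2$ at the leaves, and so it is at most $1/b$ at the root. Thus the pair law of $(h,\sigma_u)$ is within $2/b$ of $J_0$ for every $u\ge u_0$. For $u=0$, it is within $1/b$ of $J_1$.

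For a single noisy copy, expanding the product gives

$$P\sigma_u=\big(PS+u(PU-PS)\big)^{\otimes t}=\sum_{j=0}^t u^jW_j,\qquad \|W_j\|\le\binom tj\delta^j\le b^{-j}. \tag{16}$$

It remains to cancel the terms with $j\le d$. Let $u_i=i^2/d^2=bi^2u_0$ for $1\le i\le d$. By Lagrange interpolation, every polynomial $F$ of degree at most $d$ satisfies

$$F(0)=\sum_{i=0}^dc_iF(u_i),\qquad c_i=\prod_{j\ne i}\frac{u_j}{u_j-u_i}. \tag{17}$$

Since $u_0$ is the smallest node, $c_0>0$. For $i\ge1$,

$$|c_i|=\frac1{bi^2-1}\prod_{\substack{1\le j\le d\\ j\ne i}}\frac{j^2}{|j^2-i^2|}=\frac1{bi^2-1}\cdot\frac{2\,(d!)^2}{(d-i)!\,(d+i)!}\le\frac4{bi^2}. \tag{18}$$

Hence $\sum_{i\ge1}|c_i|\le7/b$.

Let $\psi$ be the signed measure with mass 1 at 0 and mass $-c_i$ at $u_i$. By (17), it annihilates polynomials of degree at most $d$. In particular, its positive and negative parts have equal mass. Normalize them to probability measures $\psi_+$ and $\psi_-$. Then $\psi_+$ puts mass at least $1-7/b$ at 0, and $\psi_-$ is supported in $[u_0,1]$. Define

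$$\pi_S=\int\sigma_u\,d\psi_+(u),\qquad \pi_U=\int\sigma_u\,d\psi_-(u). \tag{19}$$

Their pair laws are within $15/b$ of $J_1$ and within $2/b$ of $J_0$, respectively. This proves parts 1 and 2. The moments of $\psi_+$ and $\psi_-$ agree up to order $d$, so (16) gives

$$\|P\pi_S-P\pi_U\|\le\sum_{j>d}b^{-j}\le e^{-d}. \qquad\square$$

### 3.4 The Exact Limit

**Theorem 3:** Let $k=k(n)$ satisfy $k\ge(\log n)^{300}$ and $k/n\to0$. For every continuous $\varphi$,

$$\lim_{n\to\infty}R_\varphi(n,k)=\Delta(\varphi). \tag{20}$$

The same holds when the maximum in (4) is restricted to monotone learners. In particular, $R_\varphi(n,k)\to0$ if and only if $\varphi$ is affine.

*Proof:* The upper bound is (6).

For the lower bound, take $0\le x_0<x<x_1\le1$, and write $x=(1-\alpha)x_0+\alpha x_1$. We prove that

$$\liminf_{n\to\infty} R_\varphi(n,k)\ge\tfrac12\,\big|(1-\alpha)\varphi(x_0)+\alpha\varphi(x_1)-\varphi(x)\big| \tag{21}$$

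for every bounded $\varphi$ that is continuous at these three points. This suffices. By Chebyshev's alternation theorem, the difference between a continuous $\varphi$ and its best affine approximation takes the values $\pm\Delta(\varphi)$, with alternating signs, at three points. At those points, the right side of (21) is $\Delta(\varphi)$.

Fix an integer $j\ge 1$ and $\varepsilon>0$. Apply Theorem 2 with $d=\lceil2\log n\rceil$, and take $2j$ copies of $h$ on disjoint sets of labels. Read the first $j$ outputs as the binary digits of a number $\xi\in[0,1)$, and the last $j$ as the digits of $\zeta\in[0,1)$. Define a monotone rule $H$ by

$$H=1\quad\text{if and only if}\quad \zeta\ge1-x_0\ \text{ or }\ \big(\xi\ge1-\alpha\text{ and }\zeta\ge1-x_1\big). \tag{22}$$

Let $\Pi_U$ draw all $2j$ sets of true labels independently from $\pi_U$. Let $\Pi_S$ be the same, except that it draws the first $j$ sets from $\pi_S$.

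Parts 1 and 2 of Theorem 2 give

$$E_{\pi_U}(Ph-\tfrac12)^2\le\varepsilon,\qquad E_{\pi_S}\big[Ph\,(1-Ph)\big]\le\varepsilon,\qquad |E_{\pi_S}Ph-\tfrac12|\le\varepsilon. \tag{23}$$

So, as $\varepsilon\to0$, the random variable $Ph(f)$ tends in law to $1/2$ under $\pi_U$ and to a fair bit under $\pi_S$, uniformly in $d$.

Given the true labels, the $2j$ outputs are independent. Thus $PH$ is a fixed multilinear function of their conditional means. In the limit, both $\xi$ and $\zeta$ are produced by the noise under $\Pi_U$, whereas $\xi$ is determined by the target under $\Pi_S$. Let $\varepsilon\to0$ and then $j\to\infty$. Under $\Pi_U$, the law of $PH$ tends to the point mass at $x$. Under $\Pi_S$, it tends to the law with masses $1-\alpha$ and $\alpha$ at $x_0$ and $x_1$.

Given $\eta>0$, we can therefore fix $j$ and $\varepsilon$, independently of $n$, so that

$$|E_{\Pi_U}\varphi(PH)-\varphi(x)|\le\eta,\qquad |E_{\Pi_S}\varphi(PH)-(1-\alpha)\varphi(x_0)-\alpha\varphi(x_1)|\le\eta. \tag{24}$$

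The rule $H$ uses $O(\log^{288}n)=o(k)$ labels. Divide the examples into $\lfloor n/k\rfloor$ clusters of size $k$. In each cluster, let the learner apply $H$ to a fixed subset of the labels and predict the result for the whole cluster. On the leftover examples, let it predict 0. This learner is monotone and $k$-local. [1]

Define two random targets. In the first, the true labels of each subset are drawn from $\Pi_S$, independently across clusters. In the second, they are drawn from $\Pi_U$. All other true labels are 0.

For all but $o(n)$ examples, $e_i$ equals the value of $PH$ for the example's cluster. Hence the two means of $\Phi$ are within $o(1)$ of the two expectations in (24). However, the two laws of the entire training set are within $2jne^{-d}=o(1)$ of each other.

We may assume that $|\hat\Phi|\le\sup|\varphi|$, since truncation cannot increase the error. The two means of $\hat\Phi$ then differ by $o(1)$. Writing $E_S$ and $E_U$ for the two experiments,

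$$2\max_fE|\hat\Phi-\Phi|\ge|E_S(\hat\Phi-\Phi)|+|E_U(\hat\Phi-\Phi)|\ge|E_S\Phi-E_U\Phi|-o(1). \tag{25}$$

Since $\eta$ was arbitrary, this proves (21). $\square$

The lower bound is not special to boolean noise. [2]

## 4 Small Neighborhoods and Cleaner Labels

The obstacle in Section 3 is multiplication. The quantity $Ph$ has the bounded unbiased estimator $h$, yet every nearly unbiased estimator of $(Ph)^2$ may have to take enormous values. This section bounds how large those values need to be.

### 4.1 Extrapolation

The next two lemmas are standard estimates for analytic functions.

**Lemma 5:** Let $F$ be a polynomial with $|F|\le M$ on the complex disk $|z|\le36$, and $|F|\le\delta$ on $[0,1]$, where $0<\delta\le M$. Then $|F|\le7\sqrt{M\delta}$ on $|z|\le1$.

*Proof:* By Cauchy's estimates, the Taylor polynomial of degree $d$ is within $M\,36^{-d}/35$ of $F$ on the unit disk. Bernstein's ellipse inequality says that a polynomial of degree $d$, bounded by 1 on $[0,1]$, is bounded by $(3+\sqrt8)^d\le6^d$ wherever $|z|+|z-1|\le3$. This region contains the unit disk. Hence $|F|\le6^d\delta+6^{-d}M$ there. Take $d=\lceil\log_6\sqrt{M/\delta}\,\rceil$. $\square$

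**Lemma 6:** Let $D$ be a polynomial with $|D|\le1$ on the unit disk. If $|D|\le\delta$ on $[1-\omega,1]$, where $0<\omega\le1/2$, then $|D(0)|\le2\delta^{\omega/10}$.

*Proof:* It suffices to show $|D(0)|\le(7\sqrt\delta)^{\omega/5}$, and for this we may assume $7\sqrt\delta\le1$.

Put $x_0=1-\omega$. Lemma 5, applied to $D(x_0+\omega z/36)$, gives $|D(x)|\le7\sqrt\delta$ for $|x-x_0|\le\omega/36$. The map $z\mapsto(x_0+z)/(1+x_0z)$ preserves the unit disk and sends $-x_0$ to 0. Its value is within $2\omega|z|/(1-|z|)$ of $x_0$, and this is at most $\omega/36$ when $|z|\le1/73$.

By Hadamard's three circles theorem, the logarithm of the maximum modulus is convex in the logarithm of the radius. Apply this to the composed function, with radii $1/73$, $x_0$ and 1. It gives $|D(0)|\le(7\sqrt\delta)^{\log(1/x_0)/\log73}$. The exponent is at least $\omega/5$. $\square$

### 4.2 Products

**Lemma 7:** Fix $q\in(0,1/2)$. Let $h_1$ and $h_2$ be real functions of at most $k$ labels, bounded by 1, and let $F=P_qh_1\cdot P_qh_2$.

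1. For $0<q'<q$ and $B\ge1$, there is a $g$ with $|g|\le B$ and $|P_{q'}g-F|\le2B^{-(q-q')/10}$.
2. For $L>0$, there is a $g$ with $|g|\le e^L$ and $|P_qg-F|\le3\exp(-c\min\{L,\,L^{3/2}/\sqrt k\})$. Here $c>0$ depends only on $q$.

In both cases $g$ is a function of the same labels, and the bound holds for every target.

*Proof:* In part 2, put $q'=q$ and $B=e^L$. The minimax theorem gives

$$\min_{|g|\le B}\ \max_f|P_{q'}g-F|=\max_{\|\mu\|\le1}\big(\langle\mu,F\rangle-B\|P_{q'}\mu\|\big), \tag{26}$$

where $\mu$ ranges over signed measures. Since $|F|\le1$, it suffices to bound $\langle\mu,F\rangle$ when $\|\mu\|\le1$ and $\|P_{q'}\mu\|\le1/B$. Adding noise cannot increase the norm, so $\|P_r\mu\|\le1/B$ for all $r\in[q',1/2]$.

Let $y$ be a noisy copy of $f$ at rate $q$. Form $y'$ by keeping each label independently with probability $x$ and measuring it again otherwise. In the basis of Lemma 1,

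$$E\,h_1(y)h_2(y')=\sum_T\hat h_1(T)\hat h_2(T)\,x^{|T|}. \tag{27}$$

Let $D(x)$ be the integral of (27) over $f$ with respect to $\mu$. Then $D(0)=\langle\mu,F\rangle$. By Cauchy–Schwarz, $|D|\le1$ on the unit disk.

Fix $x\in[1-\omega,1]$, and put

$$\beta=(1-x)q(1-q),\qquad r_x=\frac{q-\beta}{1-2\beta}\in[q-\omega,q]. \tag{28}$$

At each position, each of the two ways for $y$ and $y'$ to disagree has probability $\beta$. Both are wrong with probability $q-\beta$. So the pair can be simulated from one noisy copy at rate $r_x$. With probability $1-2\beta$, duplicate the label; otherwise output a fair bit and its negation. It follows that $D(x)=G(r_x)$, where $G(r)=\langle P_r\mu,H_x\rangle$ for some function $H_x$ with $|H_x|\le1$.

For part 1, take $\omega=q-q'$. Then $r_x\ge q'$, so $|D|\le1/B$ on $[1-\omega,1]$. Apply Lemma 6.

For part 2, suppose $\omega\le\omega_0=\min\{q/72,\,1/2-q\}$. The function $G$ is a polynomial in $r$, bounded by $e^{-L}$ on $[q,q+\omega]$. If $r$ is complex and $|r-q|\le36\omega$, then its real part lies in $[q/2,3q/2]$ and its imaginary part is $O(\omega)$. Hence, for a constant $C_1$,

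$$|G(r)|\le(|r|+|1-r|)^k\le\exp(C_1k\omega^2). \tag{29}$$

Choose $\omega=\min\{\omega_0,\sqrt{L/(2C_1k)}\}$. Lemma 5, applied to $G(q+\omega z)$, gives $|D(x)|\le7e^{-L/4}$ for every $x\in[1-\omega,1]$. Lemma 6 now gives $|D(0)|\le3e^{-\omega L/40}$. $\square$

### 4.3 Estimators

The bound (7) is useful only when $k=O(\log n)$. For instability, the range extends to the cube of the logarithm.

**Theorem 4:** Let $\varphi(e)=2e(1-e)$ and $N=n/k>1$. There are positive constants $c$ and $C$ such that

$$R_\varphi(n,k)\le C\exp\Big(-c\min\Big\{\log N,\ \frac{(\log N)^{3/2}}{\sqrt k}\Big\}\Big). \tag{30}$$

In particular, $R_\varphi(n,k)\to0$ when $k=o(\log^3n)$.

*Proof:* We have $\varphi(e_i)=2Pm_i-2(Pm_i)^2$. Apply part 2 of Lemma 7 with $q=p$, $h_1=h_2=m_i$ and $L=\frac14\log N$, obtaining $g_i$. Estimate $\Phi$ by the average of $2m_i-2g_i$. Lemma 7 bounds the bias. By Lemma 1, the standard deviation is at most $4N^{-1/4}$. $\square$

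Any fixed advantage in label quality removes the obstacle altogether.

**Theorem 5:** Fix $0<p'<p$. Let the profile be defined at noise rate $p$, but let the estimator see a noisy copy at rate $p'$. Then, for every continuous $\varphi$, the minimax error (4) tends to 0 whenever $k/n\to0$.

*Proof:* We claim that for every integer $s\ge0$, every $q'\in(0,p)$ and every $\eta>0$, there is a constant $B$, independent of the number of labels, with the following property. Whenever $|h|\le1$, some $g$ on the same labels satisfies $|g|\le B$ and $|P_{q'}g-(P_ph)^s|\le\eta$.

The case $s=0$ is trivial. For the inductive step, fix $q\in(q',p)$. Take $g_1$, bounded by a constant $B_1$, with $|P_qg_1-(P_ph)^s|\le\eta/2$. Averaging $h$ over additional noise gives $h_2$ with $|h_2|\le1$ and $P_qh_2=P_ph$. Apply part 1 of Lemma 7 to $g_1/B_1$ and $h_2$, with accuracy $\eta/(2B_1)$, and multiply the result by $B_1$. This proves the claim for $s+1$.

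By (8), $(1-2p)e_i=P_ph$ for a function $h$ of the labels in $N_i$ with $|h|\le1$. Approximate $\varphi$ uniformly by a polynomial, and apply the claim to each power with $q'=p'$. For every $\eta>0$, this gives local estimates of $\varphi(e_i)$ with bias at most $\eta$, bounded independently of $n$ and $k$. Lemma 1 completes the proof. $\square$

## 5 Application

Assume that $k$ is in the range of Theorem 3.

Instability lies between 0 and $1/2$, and $\Delta(2e(1-e))=1/4$. The constant guess $1/4$ is therefore asymptotically minimax. No bootstrap, jackknife, sample splitting or Monte Carlo procedure improves on it for all monotone local learners. For the same learners, cross-validation error can be estimated to within $O(\sqrt{k/n})$.

The difficulty persists when the learner is accurate. In the proof of Theorem 3, take $x_0=0$, $x_1=1$ and any $x\in(0,1)$. The clusters are independent, so averages over them concentrate. With probability tending to 1, the mean error is near $x$ in both experiments. The instability is near 0 in one and near $2x(1-x)$ in the other. By concavity, these are the extreme values compatible with mean error $x$. Hence any valid upper confidence bound on instability must sometimes be trivial when the learner is almost perfectly stable.

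The data also cannot say whether voting over independent training sets would help. As the number of training sets grows, that vote errs on the examples with $e_i>1/2$ and is correct on those with $e_i<1/2$. Apply (21) to $\varphi(e)=\mathbf 1\{e>1/2\}$, with $x_0=0$, $x=1/2-\eta$ and $x_1=1/2+\eta$. Letting $\eta\to0$ shows that the minimax error tends to $1/2$. Again this is the error of a constant guess.

One might hope to recover instability from quantities that can be estimated. Turney (1994a) conjectured that, for nearest neighbor voting, the training error and instability vectors are independent. For identically distributed examples, the rates $p_c$, $p_t$ and $p_s$ of cross-validation error, training error and instability would then satisfy

$$1-2p_c=(1-2p_t)(1-2p_s). \tag{31}$$

The conjecture is false. Take a constant target and a majority vote of each example with two neighbors. Put $\rho=1-2p$ and $F=(3\rho-\rho^3)/2$. The formula for the majority of three signs gives $1-2p_c=\rho F$, $1-2p_t=(1+\rho^2)/2$ and $1-2p_s=F^2$. Then (31) reduces to $(1-\rho^2)^2=0$, which fails for every $p\in(0,1/2)$.

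To tune a local learner, then, one should estimate its error directly by (8). If the whole profile matters, one can flip a small fixed fraction of the labels at random before training. The original labels are then cleaner than the learner's, and Theorem 5 applies to the modified procedure.

## 6 Related Work

The model and the question come from Turney (1994a). Turney (1994b) treats real-valued labels, and Turney (1995) measures stability by training on two halves of the data. Sun *et al.* (2016) analyze the corresponding notion of instability for nearest neighbor rules with random inputs. Faridani (2024) shows that the average power of many experiments, at a larger sample size, can be estimated at a polynomial rate from one Gaussian statistic per experiment. Theorem 3 shows that such deconvolution has no counterpart for general rules on many labels.

The closest impossibility results that I know are those of Kim and Barber (2023) and Luo and Barber (2024). They concern sensitivity to deleting one example, and they treat the algorithm as a black box that cannot be searched exhaustively. Here the algorithm and the noise law are known, computation is unlimited, and there can be $n^{1-o(1)}$ independent regions. Bengio and Grandvalet (2004) rule out unbiased estimation of the variance of cross-validation. Here unbiased estimators exist, and it is consistency that fails.

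Polyanskiy *et al.* (2017) and De *et al.* (2017) show that estimating the frequency of one string of length $k$ from noisy samples takes $\exp(\Theta(k^{1/3}))$ samples. Section 4 follows their combination of duality and complex analysis, and Lemma 6 is a variant of an inequality of Borwein *et al.* (1999). Their lower bound concerns a sharp function of the true labels. It does not apply to functions of $Ph$, which has already been smoothed by the noise and has a bounded unbiased estimator.

Section 3 borrows several tools. Lemma 2 is a second moment form of soft covering (Wyner, 1975). The rule $g$ is modeled on Talagrand's (1996) random monotone functions. The noise sensitivity of recursive majority is known (Benjamini *et al.*, 1999; Mossel & O'Donnell, 2003). The measure $\psi$ is a variant of Špalek's (2008) dual polynomial for OR, and matching moments is a standard route to minimax lower bounds (Lepski *et al.*, 1999). Lemma 4 is also related in spirit to one-way secure computation over noisy channels (Garg *et al.*, 2015; Agrawal *et al.*, 2021).

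## 7 Future Work

Theorems 3 and 4 place the threshold for estimating instability between $\log^3n$ and $\log^{300}n$. The exponent 300 comes from choices made to keep the proof short. I have not determined the correct exponent.

The learner in Section 3 is a hierarchy of threshold votes, constructed for the proof. The theorem does not say that the instability of any particular algorithm in use is unmeasurable. It would be useful to have a structural condition on learners that ensures measurability. Monotonicity and locality together are not such a condition.

## 8 Conclusion

For general local learners with at least polylogarithmic neighborhoods, one training set determines the mean of the error profile and nothing more about its distribution. The limiting minimax error for a continuous $\varphi$ is its distance from the affine functions. Instability becomes measurable when the neighborhoods have size $o(\log^3n)$. The whole distribution of the profile becomes measurable when the estimator has any fixed advantage in label quality.

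## Notes

1. The clusters can be realized as sets of nearest neighbors with boolean attributes. Describe an example by its position within its cluster and by many repetitions of its cluster number, both in binary. The $k$ nearest neighbors of a clustered example, in Hamming distance, are then the members of its cluster.

2. Lemma 3 uses only that $r$ is increasing, that $r\le2$, and that $\log r$ has positive variance and finite third moment when the true label is 1. Here $\nu$ is the law of a noisy copy of a fair bit. These conditions also hold when independent Gaussian noise of any fixed positive variance is added to the labels. Theorem 2 and the lower bound (21) therefore hold in that model, with the same proofs.
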